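# Regret of Contextual Hierarchical Trees for Course Recommendation: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hou, Zhou, Xu and Wu gave a sublinear regret bound for their Contextual Hierarchical Tree (CHT) recommender. The standard analysis of such a tree search estimates how often each suboptimal node is visited. We give a short, self-contained proof that needs no such estimate. The index of a node at its last visit already bounds the reward lost on all earlier visits, and summing these inequalities gives the theorem. Only one tail bound is used. The proof lowers the leading constant, removes the second term of the original bound, and gives a smaller exponent for a different slicing number.**

***Index Terms*—MOOC, course recommendation, hierarchical bandits, contextual bandits, regret analysis**

## I. Introduction

A MOOC platform must match students of very different backgrounds with a catalogue too large to test course by course. The CHT algorithm of Hou, Zhou, Xu and Wu [1] groups students into types and runs an optimistic tree search for each type. Their main theorem states that, for a constant $C_n$,

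$$
\mathbb E[R(T)]\le 16L\,(C_n\ln T)^{1-\gamma}T^\gamma+\frac{25}{L^{d_C+2}}(C_n\ln T)^{-\gamma}T^\gamma, \tag{1}
$$

where $L=L_X(\sqrt{d_X})^\alpha$ and $\gamma=\frac{d_X+\alpha(d_C+2)}{d_X+\alpha(d_C+3)}$.

Three features complicate the analysis. The rewards pooled at a node have no common mean. A new node is opened in every round, so the trees can become very deep. Finally, rewards are only weakly Lipschitz in the course.

In this paper we handle these features by working with the rewards actually received. A node is revisited only if its index is high, and a high index says directly that little reward has been lost there so far. We therefore never need to show that the index of a bad node becomes low.

The statement in [1] leaves the slicing number $n_T$ and the exploration constant $k_2$ unspecified, and it does not say how the course dimension $d_C$ relates to the tree. We derive a bound for every $n_T$ and every $k_2\ge1$, and we state the meaning of $d_C$ as Assumption 3. Section V shows that (1) can fail without such a reading of $d_C$, or without a lower bound on $k_2$.

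## II. Related Work

The closest earlier analysis is that of Hierarchical Optimistic Optimization (HOO) by Bubeck, Munos, Stoltz and Szepesvári [3, Theorem 6]. CHT is a contextual version of HOO with a known horizon. The analysis in [3] uses upper and lower tail bounds to estimate the expected visits to each suboptimal node, and then converts visits into regret through the weak Lipschitz condition. A later treatment of depth-limited HOO [4] takes the same route. The proof of (1) is deferred in [1] to a supplement that we have not seen, but the companion paper [2] sets up its analysis in the framework of [3].

Other works analyze different algorithms, including zooming [5], contextual partitioning methods [6], [7], and HCT [8]. Their results do not give (1) for CHT. Grill, Valko and Munos [9] formulated smoothness and dimension directly on the tree. Shang, Kaufmann and Valko [10] noted that a guarantee for HOO under this local smoothness alone was unknown, and proved one for HCT.

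Several of our ingredients are borrowed. The propagation of optimism through the tree and the use of children of near-optimal nodes come from [3]. Inspecting an index at the last visit is familiar from [5]. Measuring the failure of optimism by one random variable follows the analysis of MOSS [11], [12, Ch. 9]. Subtracting a lower bound on regret from a multiple of an upper bound is the self-bounding device used in [13]. Our contribution is to combine these ideas on realized rewards, which removes the visit estimates altogether.

## III. Problem Formulation

### A. System Model

Let $T\ge2$. In round $t\le T$ a student arrives with context $x_t\in[0,1]^{d_X}$, receives a course $c_t\in\mathcal C$, and returns a reward $r_t\in[0,1]$. Contexts may depend on the past. Let $\mathcal F_t$ contain everything determined before $r_t$ is drawn. With $u_{x,c}$ denoting the mean reward,

$$\mathbb E[r_t\mid\mathcal F_t]=u_t:=u_{x_t,c_t}.$$

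### B. Context Model

The context space is cut into $n_T^{d_X}$ cubes of side $1/n_T$, called *types*. Put $\varepsilon=Ln_T^{-\alpha}$. As in [1], optimal rewards are assumed to be attained. For a type $P$, write

$$u^P=\max_{x\in P,\,c\in\mathcal C}u_{x,c}=u_{x^P,c^P}.$$

### C. Cluster-Course Model

Each type has an infinite binary tree. We identify a node with the nonempty set of courses in its clusters. The root is $\mathcal C$, and every node is the union of its two children. The dissimilarity of two courses in context $x$ is $D^x(c,c')\ge0$.

**Assumption 1 (Diameter).** *There are $k_1>0$ and $m\in(0,1)$ such that $D^x(c,c')\le k_1m^h$ whenever $x\in P$ and $c,c'$ lie in one depth-$h$ node of the tree of $P$.*

The matching lower bound on diameters assumed in [1] is not needed. We write $w_h=k_1m^h+\varepsilon$.

### D. The Regret of Learning

The regret is $R(T)=\sum_{t=1}^T(\max_c u_{x_t,c}-r_t)$. Note that $R(T)\le T$.

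**Assumption 2 (Lipschitz conditions).** *There are $L_X,\alpha>0$ such that, for all contexts and courses,*

*(a) $|u_{x,c}-u_{x',c}|\le L_X\|x-x'\|^\alpha$;*

*(b) $u_{x,c}-u_{x,c'}\le\max\{\max_{c''}u_{x,c''}-u_{x,c},\ D^x(c,c')\}$.*

We use only one consequence of these two assumptions. If a depth-$h$ node $v$ of the tree of $P$ contains $c^P$, then

$$
u_{x,c}\ \ge\ u_{x^P,c}-\varepsilon\ \ge\ u^P-w_h\qquad(x\in P,\ c\in v). \tag{2}
$$

The first inequality is (a). The second is (b) at $(x^P,c^P)$ together with Assumption 1.

**Definition 1 (Near-optimal node).** *A depth-$h$ node $v$ of the tree of $P$ is near-optimal if $u_{x,c}>u^P-2w_h$ for some $x\in P$ and $c\in v$.*

Every root is near-optimal, and so is the parent of any near-optimal node.

**Assumption 3 (Meaning of $d_C$).** *The course dimension $d_C>0$ is such that each tree has at most $Km^{-hd_C}$ near-optimal nodes at each depth $h$, where $K$ is a constant.*

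This is the near-optimality count of [3], [9], adapted to types. It holds for all reward functions whenever $2^h\le Km^{-hd_C}$, that is, whenever the tree partitions $\mathcal C$ at the rate of a $d_C$-dimensional space. For example, halving the coordinates of a Euclidean $d_C$-cube in turn gives $m=2^{-1/d_C}$ and $K=1$. Our result thus covers $d_C$ both as the dimension of the whole course space and as the possibly smaller near-optimality dimension.

## IV. Contextual Hierarchical Tree

We first recall the algorithm of [1]. Fix $k_2\ge1$ and $E_{\max}\in[1,\infty]$, and put $a=k_2\ln T$.

**B value.** A non-root node $v$ of depth $h$, with $n\ge1$ earlier visits and average reward $\hat\mu_v$ over those visits, has

$$B_v=\hat\mu_v+\sqrt{a/n}+w_h. \tag{3}$$

**E value.** An unvisited node has $E_v=E_{\max}$. A visited node with children $v',v''$ has

$$E_v=\min\{B_v,\max\{E_{v'},E_{v''}\}\}. \tag{4}$$

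In each round, CHT starts at the root of the tree of the student's type. It repeatedly moves to a child with the larger E value until it reaches an unvisited node, and it recommends a course of that node. We say that the round *opens* this node and *visits* every non-root node on the path. Ties, and the choice of cluster and course within the opened node, may be resolved by any rule based on the available information. In particular, the rule may use the student's learning record.

**Theorem 1.** *Let Assumptions 1–3 hold. Fix $b>0$ and $q\ge d_X+\alpha(d_C+2)$, and run CHT with $n_T=\lceil (T/(b\ln T))^{1/q}\rceil$. There is a constant $C_n$, depending only on $b$, $q$, $k_2$ and the constants of the model, such that for all $T\ge2$,*

$$
\mathbb E[R(T)]\le 10L\,(C_n\ln T)^{\alpha/q}\,T^{1-\alpha/q}. \tag{5}
$$

*If $b$ is large enough, one may take $C_n=b$. For $q=d_X+\alpha(d_C+3)$ we have $1-\alpha/q=\gamma$, so (1) holds.*

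**Proof.**

*Step 1: The noise.* Let $Z\ge0$ be the least number such that, for every node and every $n\ge 1$ up to its number of visits, its first $n$ visits satisfy

$$\sum(u_t-r_t)\le\sqrt{an}+nZ. \tag{6}$$

We show that $\mathbb E Z\le\sqrt{2/T}$.

Fix $s,n\le T$. Let $I_t$ indicate that round $t$ is among the first $n$ visits to the node opened in round $s$, so $I_t=0$ for $t<s$. Then $I_t$ is $\mathcal F_t$-measurable and $\sum_t I_t\le n$. Put $M=\sum_tI_t(u_t-r_t)$.

Hoeffding's lemma [14] states that $\mathbb E e^{\lambda(\mathbb EX-X)}\le e^{\lambda^2/8}$ for $X\in[0,1]$ and real $\lambda$. Applied conditionally in each round, it gives $\mathbb E\exp(\lambda M-\lambda^2\sum_tI_t/8)\le1$, and hence $\mathbb Ee^{\lambda M}\le e^{\lambda^2n/8}$. Markov's inequality with $\lambda=4y/n$ yields $\Pr(M>y)\le e^{-2y^2/n}$ for $y>0$.

Take $y=\sqrt{an}+nz$ with $z>0$, and sum over $s$ and $n$. Since $e^{-2a}\le T^{-2}$,

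$$\Pr(Z>z)\le Te^{-2a}\sum_{n\ge1}e^{-2nz^2}\le\frac1{2Tz^2}.$$

Therefore $\mathbb EZ\le\int_0^\infty\min\{1,1/(2Tz^2)\}\,dz=\sqrt{2/T}$.

*Step 2: One node.* Suppose that a depth-$h$ node $v$ of the tree of $P$ is visited at least $n+1$ times. We show that its first $n$ visits satisfy

$$\sum(u^P-r_t)\le\sqrt{an}+n(w_h+Z). \tag{7}$$

Assume $n\ge1$, and consider all values just before visit $n+1$. Take an infinite branch of nodes containing $c^P$, starting at depth one. By (2), (3) and (6), each visited node on it has $B\ge u^P-Z$. Its first unvisited node has $E=E_{\max}\ge u^P-Z$. Applying (4) upwards, its depth-one node has $E\ge u^P-Z$.

The depth-one node chosen by CHT has an E value at least as large. By (4), E values do not decrease along the chosen path. Hence $B_v\ge E_v\ge u^P-Z$, and multiplying by $n$ gives (7).

*Step 3: Summing over nodes.* With $P$ denoting the type in round $t$, put

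$$Y_t=3(u^P-r_t)-2(u^P-u_t).$$

Then $Y_t\le3$ and $\mathbb E[Y_t\mid\mathcal F_t]=u^P-u_t$, so $\mathbb E[R(T)]\le\mathbb E\sum_tY_t$.

Fix an integer $H\ge1$. Let $S$ be the set of nodes, in all trees, that have depth between $1$ and $H$ and a near-optimal parent. It contains all depth-one nodes. Assign each round to the deepest node of $S$ that it visits. Consider a node $v\in S$ of depth $h$ that is assigned $n+1\ge1$ rounds.

If $v$ is near-optimal and $h<H$, both its children are in $S$. Only the round that opens $v$ is then assigned to it, and that round contributes at most $3$ to $\sum_t Y_t$.

Otherwise no proper descendant of $v$ is in $S$, so $v$ is assigned all its visits. Each of them has $u^P-u_t\ge2(w_h-w_H)$, because either $h=H$ or $v$ is not near-optimal. Use this and (7) for the first $n$ visits, and $Y_t\le3$ for the last. The contribution of $v$ is at most

$$
\begin{aligned}
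&3+3\sqrt{an}+3n(w_h+Z)-4n(w_h-w_H)\\
&\qquad=3+\big(3\sqrt{an}-nw_h\big)+n(4w_H+3Z).
\end{aligned}
$$

Completing the square gives $3\sqrt{an}-nw_h\le 9a/(4w_h)\le9a/(4w_H)$. The numbers $n$ sum to at most $T$, so Step 1 yields

$$
\mathbb E[R(T)]\le4w_HT+3\sqrt{2T}+\Big(3+\frac{9a}{4w_H}\Big)|S|. \tag{8}
$$

*Step 4: Substituting the parameters.* Suppose that $\varepsilon\le1$, and let $H\ge1$ be least with $k_1m^H\le\varepsilon$. Then $\varepsilon\le w_H\le2\varepsilon$ and $m^{-(H-1)}\le(1+k_1)/\varepsilon$. Summing Assumption 3 over $h<H$ gives

$$2\le|S|\le2K'n_T^{d_X}\varepsilon^{-d_C},\qquad K'=\frac{K(1+k_1)^{d_C}}{1-m^{d_C}}.$$

Since $3\sqrt{2T}\le\varepsilon T+9/(2\varepsilon)$ and $a\ge\ln2$, the right side of (8) is at most $9\varepsilon T+10a|S|/\varepsilon$. With $A=20k_2K'$, we obtain

$$
\mathbb E[R(T)]\le9\varepsilon T+A\,n_T^{d_X}\varepsilon^{-(d_C+1)}\ln T. \tag{9}
$$

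This is trivial when $\varepsilon>1$, so it holds for every slicing number.

Now let $\nu=(T/(b\ln T))^{1/q}$, $n_T=\lceil\nu\rceil$ and $C_0=A(1+L^{-1/\alpha})^qL^{-(d_C+2)}$. If $L\nu^{-\alpha}\le1$, then $\nu\le n_T\le(1+L^{-1/\alpha})\nu$. The last term of (9) is at most $AL^{-(d_C+1)}n_T^{q-\alpha}\ln T$, and $\nu^q\ln T=T/b$. Hence

$$\mathbb E[R(T)]\le(9+C_0/b)\,LT\nu^{-\alpha}.$$

If $L\nu^{-\alpha}>1$, this holds because $R(T)\le T$. It implies (5) with $C_n=b\max\{1,C_0/b\}^{q/\alpha}$. ∎

The choice $q=d_X+\alpha(d_C+2)$ improves the exponent of $T$ from $\gamma$ to

$$\frac{d_X+\alpha(d_C+1)}{d_X+\alpha(d_C+2)}.$$

For $\alpha=1$, this is the exponent known for other contextual algorithms [6], [7].

The degenerate case $\alpha=0$, mentioned in [1], also follows. The derivation of (9) is unchanged. Since $(\ln T)^2\le T$, taking $n_T=1$ gives (1) with $C_n=25/(AL)$.

## V. Theoretical Comparison

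### A. Proof Comparison

Table I compares the proof above with the standard argument, which in [3], [4] treats only the case without contexts. Four components of that argument are replaced by inequality (7) and the definition of $Y_t$.

TABLE I: Components of the proofs

| Component | HOO analysis [3], [4] | This proof |
|---|---|---|
| Lower tail bound and propagation of optimism | used | used |
| Count of near-optimal nodes | used | used |
| Reduction of visit counts to deviation events | used | not needed |
| Upper tail bound at suboptimal nodes | used | not needed |
| Estimate of expected visits to each suboptimal node | used | not needed |
| Bound on the worst course in a near-optimal node | used | not needed |

Steps 1–3 use smoothness only through (2), and they remain valid with one type and $\varepsilon=0$. In that case (2) is the local smoothness condition of [9]. Taking $m^H$ of order $(\ln T/T)^{1/(d_C+2)}$ in (8) gives regret $O(T^{(d_C+1)/(d_C+2)}(\ln T)^{1/(d_C+2)})$. For $d_C>0$, this is the guarantee discussed in [10], for HOO with a known horizon. We make no claim about the anytime version.

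### B. Need for the Explicit Conditions

Both examples below use one fixed context and $\mathcal C=[0,1)$ with its dyadic tree. For $c\ne c'$, let $D^x(c,c')=m^j$, where $j$ is the depth of the smallest node containing both. Every depth-$h$ node then has diameter exactly $m^h$, and both examples satisfy Assumptions 1 and 2 of [1].

*The dimension must be tied to the tree.* Choose $h$ with $2T\le2^h<4T$. Let the reward be $m^h$ on one uniformly random depth-$h$ node and zero elsewhere. Any policy misses that node with probability at least $1/2$. Some placement therefore has expected regret at least $\frac12T(4T)^{-\log_2(1/m)}$. For $m$ near $1$, this rules out (1) with $d_C=1$ and any $C_n$ depending only on the model constants, although courses have a single feature.

*The constant $k_2$ cannot be arbitrarily small.* Let $m=1/32$, so that Assumption 3 holds with $d_C=1$, and take $T$ large enough that $\varepsilon\le1/32$. Give the left half Bernoulli$(1/2)$ rewards and the right half the constant reward $1/4$. With probability at least $\frac12T^{-45k_2}$, the first $\lceil64a\rceil$ rewards on the left are all zero. After that many visits the left child has $E<1/4$, while the right child always has $E\ge1/4$, so the left is never visited again. The expected regret is thus $\Omega(T^{1-45k_2})$, which exceeds (1) for small $k_2$.

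## VI. Conclusion

The regret bound for CHT follows from one tail estimate and one inequality per node, read from its index at its last visit. The argument allows contexts that depend on the past and any choice of course within the opened node. It also gives a bound for every slicing number, from which a smaller exponent follows. Extending it to indices that do not use the horizon is a natural next step.

## References

[1] Y. Hou, P. Zhou, J. Xu, D. O. Wu, "Course recommendation of MOOC with big data support: A contextual online learning approach," *IEEE INFOCOM Workshops*, 2018.

[2] Y. Hou, P. Zhou, T. Wang, L. Yu, Y. Hu, D. Wu, "Context-aware online learning for course recommendation of MOOC big data," arXiv:1610.03147, 2016.

[3] S. Bubeck, R. Munos, G. Stoltz, C. Szepesvári, "X-armed bandits," *Journal of Machine Learning Research*, vol. 12, pp. 1655–1695, 2011.

[4] R. Quinteiro, F. S. Melo, P. A. Santos, "Limited depth bandit-based strategy for Monte Carlo planning in continuous action spaces," arXiv:2106.15594, 2021.

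[5] R. Kleinberg, A. Slivkins, E. Upfal, "Multi-armed bandits in metric spaces," *STOC*, 2008.

[6] T. Lu, D. Pál, M. Pál, "Contextual multi-armed bandits," *AISTATS*, 2010, pp. 485–492.

[7] A. Slivkins, "Contextual bandits with similarity information," *Journal of Machine Learning Research*, vol. 15, pp. 2533–2568, 2014.

[8] M. G. Azar, A. Lazaric, E. Brunskill, "Online stochastic optimization under correlated bandit feedback," *ICML*, 2014, pp. 1557–1565.

[9] J.-B. Grill, M. Valko, R. Munos, "Black-box optimization of noisy functions with unknown smoothness," *NIPS*, 2015.

[10] X. Shang, E. Kaufmann, M. Valko, "General parallel optimization without a metric," *ALT*, PMLR vol. 98, 2019, pp. 762–788.

[11] J.-Y. Audibert, S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

[12] T. Lattimore, C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.

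[13] J. Zimmert, Y. Seldin, "Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits," *Journal of Machine Learning Research*, vol. 22, 2021.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.
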